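# HOW MUCH CAN MULTISTEP ADAPTIVE ALGORITHMS GAIN OVER MONOSTEP ONES?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Multistep and monostep adaptive algorithms are compared in Benveniste's zero drift diffusion model of tracking. Suppose that the true parameter is a linear function of a time reversible Gauss–Markov state, and that the error is measured in the metric which makes the noise isotropic. Then no multistep algorithm has a mean square error below 4/5 of that of the best monostep algorithm. This holds in every dimension and for every order of the state, and 4/5 is exact. More generally, let the motion be a sum of independent modes with damping ratios at least $\zeta$, and let the noise covariance have condition number $\kappa$. In each fixed dimension $n\ge2$, the largest possible ratio of the two errors is then of order $\min(\kappa^{1/2}\zeta^{-1/2},\ \kappa^{1/4}\zeta^{-3/4})$.

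**RESUME:** On compare les algorithmes monopas et multipas dans le modèle de diffusion sans dérive. Pour un état gaussien markovien réversible et un bruit isotrope, le rapport des erreurs optimales vaut au plus 5/4, et cette constante est exacte. Pour des modes amortis indépendants, on détermine, à dimension fixée, l'ordre de grandeur du plus grand rapport possible.

## PART 1: INTRODUCTION, EXAMPLES, AND THEORETICAL BACKGROUND.

A monostep algorithm multiplies its random vector field by a constant matrix gain. A multistep algorithm passes it through a filter. Benveniste (1984) computed the optimal filter, and recommended giving it the structure of the model of the time variations. For a poorly known model he suggested a monostep algorithm as the conservative choice. He left unsolved the choice of the best monostep gain for a stationary motion, which is case (ii-a) of his theorem 3.

A first family of papers treats motions for which a filter brings nothing. For a random walk, exponential smoothing is optimal (Muth (1960)). The best matrix gain is given by Benveniste's theorem 5; see also Livieri & Palmari (2026).

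A second family of papers treats motions for which a filter brings much. Lindbom, Sternad & Ahlén (2001) design such filters for fading channels. Jin, Zheng & Guo (2026) show that momentum can gain an unbounded factor when the increments of the true system vary slowly.

The work closest to ours is Cox (1961), who compares exponential smoothing with the Wiener predictor for a scalar first order autoregression in noise. We know of no earlier bound which is uniform in the order of the model and in the dimension. We shall answer two questions.

(i) How far below the best monostep error can a multistep algorithm go when the motion is reversible?

(ii) How does this margin grow when the modes of the motion oscillate, or when the noise is anisotropic?

The second part proves the factor 5/4 for reversible motions and isotropic noise. Under the same assumptions, it reduces the choice of the monostep gain to a convex problem. The third part answers (ii) for sums of independent damped modes, up to constants depending only on the dimension. All statements concern the steady state of the zero drift diffusion model.

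### I THE MODEL.

Let $V_\theta$ and $R$ be the mean derivative and the covariance of the vector field, and let $A(s)$ be the filter. Set
$$K(s)=-A(s)V_\theta,\qquad \Delta=V_\theta^{-1}RV_\theta^{-T}.$$
The matrix $\Delta$ is the quality criterion of Benveniste & Ruget (1982), and we assume $\Delta>0$. In these notations, the diffusion model of Benveniste (1984, equations (2.20) and (3.28)) reads
$$\dot\theta=K(s)(y-\theta),\qquad y=S+\text{white noise of covariance }\Delta. \tag{1.1}$$
Here $\theta,S\in\mathbb R^n$, and the noise is independent of the true system $S$. A filter is *admissible* if it is real, rational, proper and stable, and makes (1.1) asymptotically stable.

Put $E(s)=s(sI+K(s))^{-1}$ and $T=I-E$. Write $\langle u\rangle=\frac1{2\pi}\int_{\mathbb R}u\,d\omega$, transfer functions being evaluated at $s=i\omega$. If $\Phi$ is the spectrum of $S$, the steady state value of $\mathbb E|\theta-S|^2$ is
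$$J(T)=\langle \operatorname{Tr}E\Phi E^*\rangle+\langle\operatorname{Tr}T\Delta T^*\rangle . \tag{1.2}$$
We call these the lag term and the noise term. We use (1.2), with $E=I-T$, for any stable strictly proper real rational $T$, and we write $J(K)$ for a constant gain. Define
$$J_{\rm mono}=\inf_{\text{admissible constant }K}J,\qquad J_{\rm multi}=\inf_{\text{admissible }K(s)}J .$$

Let $\kappa$ be the condition number of $\Delta$. Multiplying $\Phi$ and $\Delta$ by the same number changes no ratio of errors, so we assume throughout that
$$I\le\Delta\le\kappa I .$$

**Definition:** For $0<\zeta\le1$, the class $\mathcal C(\zeta)$ consists of the spectra
$$\Phi(\omega)=\sum_{j=1}^N\frac{c_jc_j^*}{|i\omega+z_j|^2},\qquad z_j=\lambda_j+i\nu_j,\qquad \lambda_j\ge\zeta|z_j| . \tag{1.3}$$
Here $N\ge1$ is arbitrary, $0\ne c_j\in\mathbb C^n$, and the list of pairs $(z_j,c_j)$ is invariant under complex conjugation. We write $C=[c_1\cdots c_N]$ and $\Lambda=\operatorname{diag}(\lambda_j)$.

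Thus $S$ is a sum of independent modes whose damping ratios are at least $\zeta$. A mode with $z_j=0$ is a random walk.

We call the motions of $\mathcal C(1)$ *reversible*. This class contains every nonzero linear function of a stable time reversible Gauss–Markov state. Indeed, once the covariance of the state is normalized to $I$, its drift matrix is symmetric and can be diagonalized orthogonally.

### II TWO EXAMPLES.

**The phase locked loop.** Here $n=1$, so $\kappa=1$. Phase noise made of a random walk and any number of first order processes is reversible. A damped sinusoidal covariance corresponds to $\zeta<1$.

**The least squares algorithm.** Here $\Delta=\sigma^2\Sigma^{-1}$, where $\Sigma$ is the covariance of the regressors. For the Euclidean error, $\kappa$ is the condition number of $\Sigma$. For the excess prediction error $\mathbb E(\theta-S)^T\Sigma(\theta-S)$, change coordinates by $\Sigma^{1/2}$. This preserves $\mathcal C(\zeta)$ and both classes of algorithms, and gives $\kappa=1$ for every $\Sigma>0$.

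### III THEORETICAL PREREQUISITES.

Let $\operatorname{Re}z=\lambda>0$. For a bounded harmonic function $u$ on the right half plane, Poisson's formula is
$$\langle u(i\omega)\,|i\omega+z|^{-2}\rangle=u(\bar z)/(2\lambda). \tag{1.4}$$
It holds with $\ge$ if $u$ is subharmonic and bounded above. In particular, for $\operatorname{Re}z'=\lambda'>0$,
$$\langle|i\omega+z|^{-2}|i\omega+z'|^{-2}\rangle=\frac{1/\lambda+1/\lambda'}{2|\bar z+z'|^2}. \tag{1.5}$$

**Lemma 1:** *If $\lambda=\operatorname{Re}z\ge\zeta|z|$ and $k>0$, then*
$$\ell_z(k):=\Big\langle\frac{\omega^2}{(\omega^2+k^2)\,|i\omega+z|^2}\Big\rangle\le\frac1{2(\sqrt\zeta\,\lambda+\zeta k)},$$
*with equality when $\zeta=1$.*

PROOF: We have $\ell_0(k)=1/(2k)$. For $z\ne0$, (1.4) gives $2\lambda\ell_z(k)=\operatorname{Re}\frac z{k+z}$. With $x=k/\lambda$ and $m=1/\zeta$,
$$\frac1{2\lambda\ell_z(k)}=1+\frac{x(x+1)}{x+|z|^2/\lambda^2}\ \ge\ 1+\frac{x(x+1)}{x+m^2}=1+\zeta x+(1-\zeta)\frac{x(x-m)}{x+m^2}.$$
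The last fraction is at least $-1/4$, and $(3+\zeta)/4\ge\sqrt\zeta$. For $\zeta=1$ nothing has been lost. ∎

**Lemma 2:** *Let $S=HX$, where $X$ is the stationary state of a stable linear system driven by white noise. Then $J_{\rm multi}$ equals the Kalman–Bucy error. Hence $J_{\rm multi}\le J(T)$ for every stable strictly proper real rational $T$.*

PROOF: The Kalman–Bucy filter is optimal among causal estimators, so it suffices to approach it by admissible filters. Let $F$ be the drift matrix and $\Gamma$ the Kalman gain. The matrix $F-\Gamma H$ is stable, and the filter corresponds to $E_0=(I+H(sI-F)^{-1}\Gamma)^{-1}$. Take
$$K_\varepsilon(s)=\varepsilon I+(s+\varepsilon)H(sI-F)^{-1}\Gamma .$$
This filter is stable and proper. Its closed loop has characteristic polynomial $(s+\varepsilon)^n\det(sI-F+\Gamma H)$, and $E=\frac s{s+\varepsilon}E_0$. As $\varepsilon\downarrow0$, $E\to E_0$ boundedly almost everywhere and $T\to I-E_0$ in $L^2$. Both terms of (1.2) therefore converge. ∎

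## PART 2: THE FACTOR 5/4.

### I MAIN THEOREM.

**Theorem 1: a lower bound for all multistep algorithms.**

*(i) For every $n$ and every $\Phi\in\mathcal C(\zeta)$,*
$$J_{\rm multi}\ \ge\ \frac45\sqrt{\frac\zeta\kappa}\ J_{\rm mono}. \tag{2.1}$$

*(ii) For $\kappa=\zeta=1$, equality holds in every dimension when $\Phi=16(\omega^2+9)^{-1}I$.*

**Comments:** For a reversible motion and isotropic noise, a filter of any order gains less than one decibel. The modes may be far more numerous than the parameters, and their directions and time constants are unrestricted.

PROOF of (i): We compare both errors with the number
$$\mathcal N=\operatorname{Tr}(\Lambda^2+C^*C)^{1/2}-\operatorname{Tr}\Lambda .$$

*Step 1: $J_{\rm multi}\ge\langle\log\det(I+\Phi)\rangle$.*

This is the classical bound of Yovits & Jackson (1955). We give a proof which covers random walks. Use $\Delta\ge I$, the identity $\operatorname{Tr}TT^*=\operatorname{Tr}EE^*-n+2\operatorname{Re}\operatorname{Tr}T$, and the inequality $\operatorname{Tr}X-n\ge\log\det X$ for $X=E(I+\Phi)E^*$. They show that the integrand of (1.2) is at least $\log\det(I+\Phi)+u(i\omega)$, where
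$$u(s)=2\log|\det(I-T(s))|+2\operatorname{Re}\operatorname{Tr}T(s).$$
The function $u$ is subharmonic and bounded above on the right half plane. It is $O(|s|^{-2})$ at infinity and integrable on the axis. By (1.4), for $x>0$,
$$x\,u(x)\le2\big\langle u(i\omega)\,x^2/(x^2+\omega^2)\big\rangle .$$
Letting $x\to\infty$ gives $\langle u\rangle\ge0$.

*Step 2: $\langle\log\det(I+\Phi)\rangle\ge\mathcal N$.*

Put $D=\operatorname{diag}((\omega+\nu_j)^2)$ and $M=\Lambda^2+C^*C$. Then
$$\det(I+\Phi)=\det(D+M)/\det(D+\Lambda^2).$$
The Golden–Thompson inequality states that $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}e^Xe^Y$ for Hermitian $X,Y$ (Golden (1965), Thompson (1965)). For almost every $\omega$ it gives
$$\log\frac{\det(D+M)}{\det D}=\int_0^\infty\operatorname{Tr}\big(e^{-tD}-e^{-t(D+M)}\big)\frac{dt}t\ \ge\ \int_0^\infty\operatorname{Tr}\big(e^{-tD}(I-e^{-tM})\big)\frac{dt}t .$$
The last integrand is nonnegative, and $\langle e^{-tD}\rangle=(4\pi t)^{-1/2}I$. By Tonelli's theorem,
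$$\Big\langle\log\frac{\det(D+M)}{\det D}\Big\rangle\ge\int_0^\infty\frac{\operatorname{Tr}(I-e^{-tM})}{\sqrt{4\pi}\,t^{3/2}}\,dt=\operatorname{Tr}M^{1/2}.$$
With $\Lambda^2$ in place of $M$ this is an equality, since $\Lambda$ commutes with $D$. Subtracting proves the step.

*Step 3: reduction to a convex function.*

For a real symmetric gain $K>0$, (1.2) becomes
$$J(K)=\tfrac12\operatorname{Tr}K\Delta+\sum_jc_j^*\,\ell_{z_j}(K)\,c_j .$$
Define
$$f(K)=\tfrac12\operatorname{Tr}K+\tfrac12\sum_jc_j^*(K+\lambda_jI)^{-1}c_j . \tag{2.2}$$
Lemma 1 and $\Delta\le\kappa I$ give $J(K/\sqrt{\kappa\zeta})\le\sqrt{\kappa/\zeta}\,f(K)$. Hence $J_{\rm mono}\le\sqrt{\kappa/\zeta}\,\inf f$.

*Step 4: $\inf f\le\frac54\mathcal N$.*

For $\varepsilon>0$, the function $f(K)+\frac{\varepsilon^2}2\operatorname{Tr}K^{-1}$ attains its minimum over real symmetric $K>0$. At a minimizer, let $B$ be the matrix with columns $(K+\lambda_jI)^{-1}c_j$. By conjugation invariance, $BB^*$ is real. The definition of $B$ and the vanishing of the gradient give
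$$C=KB+B\Lambda,\qquad BB^*+\varepsilon^2K^{-2}=I .$$
In particular $\|B\|\le1$ and $K\ge\varepsilon I$. Put $x=\operatorname{Tr}KBB^*$ and $y=\operatorname{Tr}B\Lambda B^*$. Then $\operatorname{Tr}B^*C=x+y$ and $\operatorname{Tr}K\le x+n\varepsilon$, so that
$$f(K)\le x+y/2+n\varepsilon/2 . \tag{2.3}$$

Now consider
$$Y=\begin{pmatrix}\Lambda\\ C\end{pmatrix},\qquad Z=\begin{pmatrix}I-\frac25B^*B\\ \frac45B\end{pmatrix}.$$
The matrix $Z$ is a contraction, because for $0\le t\le1$
$$(1-\tfrac25t)^2+\tfrac{16}{25}t=1-\tfrac4{25}t(1-t)\le1 .$$
Therefore $\operatorname{Re}\operatorname{Tr}Z^*Y\le\operatorname{Tr}(Y^*Y)^{1/2}$, which reads
$$\mathcal N\ge-\tfrac25y+\tfrac45(x+y)=\tfrac45(x+y/2).$$
Combine this with (2.3) and let $\varepsilon\to0$. The four steps give (2.1).

PROOF of (ii): The Kalman–Bucy error is $n(\sqrt{9+16}-3)=2n$, and equals $J_{\rm multi}$ by lemma 2. By theorem 2(i) below,
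$$J_{\rm mono}=n\min_{k>0}\Big(\frac k2+\frac8{k+3}\Big)=\frac{5n}2 .\qquad∎$$

For $n=1$, example (ii) is a continuous time version of the situation studied by Cox. We shall also need a consequence of step 1.

**Lemma 3:** *For $\Phi\in\mathcal C(\zeta)$, we have $J_{\rm multi}>0$ and*
$$\sum_j\frac{|c_j|^2}{J_{\rm multi}+2\lambda_j}\le J_{\rm multi}.$$

PROOF: Choose $w>0$ so that the numbers $p_j=|c_j|^2/(w(w+2\lambda_j))$ sum to one. Then $\Phi=\sum p_j\Phi_j$, where $\Phi_j$ has rank one and eigenvalue $w(w+2\lambda_j)|i\omega+z_j|^{-2}$. Each $\langle\log\det(I+\Phi_j)\rangle$ equals $w$. Step 1 and the concavity of $\log\det$ give $J_{\rm multi}\ge w$. The sum in the lemma is thus at most $\sum|c_j|^2/(w+2\lambda_j)=w\le J_{\rm multi}$. ∎

### II CHOICE OF THE MONOSTEP GAIN.

**Theorem 2: design for reversible motions.** *Assume $\Delta=I$ and $\Phi\in\mathcal C(1)$.*

*(i) $J_{\rm mono}$ is the infimum of the convex function (2.2) over symmetric $K>0$.*

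*(ii) Let $n=1$ and $W>0$. The single gain $k=W/2$ has error at most $5W/4$ on all reversible motions with $J_{\rm multi}=W$. No single admissible filter has a smaller worst error on these motions.*

PROOF of (i): Replacing each conjugate pair $c,\bar c$ by $\sqrt2\operatorname{Re}c$ and $\sqrt2\operatorname{Im}c$, we may take the $c_j$ real. Let $K$ be any admissible gain, and let $P>0$ solve $K^TP+PK=I$. Then $PK=\frac12I+\Omega$ with $\Omega$ skew.

The resolvent $\mathcal R=(i\omega I+K)^{-1}$ satisfies $\mathcal R^*\mathcal R=P\mathcal R+\mathcal R^*P$ and $\langle\mathcal R^*\mathcal R\rangle=P$. The noise term is therefore
$$\operatorname{Tr}K^TPK=\tfrac14\operatorname{Tr}P^{-1}+\operatorname{Tr}\Omega^TP^{-1}\Omega .$$
By (1.4), the lag term of a mode $(\lambda,c)$ is
$$c^TPc-\lambda c^TP(\lambda I+K)^{-1}c=c^TPc-\lambda\,(Pc)^T(\lambda P+\tfrac12I+\Omega)^{-1}Pc .$$
For $Y>0$ and $\Omega$ skew, we have the standard identity
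$$\text{symmetric part of }(Y+\Omega)^{-1}=(Y+\Omega^TY^{-1}\Omega)^{-1}. \tag{2.4}$$
So neither term increases when $\Omega$ is replaced by $0$, that is, when $K$ is replaced by the symmetric gain $(2P)^{-1}$. For symmetric gains, $J=f$ by lemma 1.

PROOF of (ii): Lemma 3 gives
$$f(W/2)=W/4+\sum|c_j|^2/(W+2\lambda_j)\le5W/4 .$$
Conversely, the spectra $\Phi_\lambda=W(W+2\lambda)/(\omega^2+\lambda^2)$, $\lambda\ge0$, all have $J_{\rm multi}=W$. Fix an admissible filter. Since $E\to1$ at infinity, $J(T;\Phi_\lambda)\to W+\langle|T|^2\rangle$ as $\lambda\to\infty$. By step 1 applied to $\Phi_0/4$,
$$J(T;\Phi_0)+3\lim_{\lambda\to\infty}J(T;\Phi_\lambda)=4J(T;\Phi_0/4)+3W\ge5W .\qquad∎$$

The last argument is the usual method of least favourable spectra (Kassam & Poor (1985)).

### III GENERAL GAUSS–MARKOV MOTIONS.

Reversibility need not hold exactly. Any stable linear model with nondegenerate driving noise can be written, after normalizing the state covariance to $I$, as
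$$dX=-(\Lambda+\Omega)X\,dt+(2\Lambda)^{1/2}dW,\qquad S=HX, \tag{2.5}$$
with $\Lambda>0$ symmetric and $\Omega$ skew. The number $\beta=\|\Lambda^{-1/2}\Omega\Lambda^{-1/2}\|$ vanishes exactly when $X$ is reversible.

**Theorem 3:** *For the model (2.5), $J_{\rm mono}\le\frac54\sqrt{\kappa(1+\beta^2)}\,J_{\rm multi}$.*

PROOF: see the appendix A.

## PART 3: OSCILLATING MODES AND ANISOTROPIC NOISE.

### I MAIN THEOREM.

Let $G_n(\kappa,\zeta)$ be the supremum of $J_{\rm mono}/J_{\rm multi}$ in dimension $n$, over all $\Phi\in\mathcal C(\zeta)$ and all $\Delta$ of condition number $\kappa$. Put
$$g=\min\big(\kappa^{1/2}\zeta^{-1/2},\ \kappa^{1/4}\zeta^{-3/4}\big). \tag{3.1}$$

**Theorem 4: the largest gain of multistep algorithms.** *Let $\kappa\ge1$ and $0<\zeta\le1$.*

*(i) In dimension one, $\frac13\zeta^{-1/2}\le G_1(1,\zeta)\le\frac54\zeta^{-1/2}$.*

*(ii) In dimension $n\ge2$,*
$$2\cdot10^{-5}\,g\ \le\ G_n(\kappa,\zeta)\ \le\ 28\,n^{1/4}g .$$

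PROOF: Theorem 1 gives the upper bound in (i), and in (ii) when $\kappa\zeta\le1$. The appendix B treats $\kappa\zeta\ge1$. The lower bounds are proved in the appendix C.

**Comments:** The law changes at $\kappa\zeta=1$. Below this threshold, theorem 1 has the right order, with constants independent of $n$. Above it, gains built from oblique projections improve the exponent of $\kappa$.

For reversible motions in a fixed dimension $n\ge2$, the largest gain is of order $\kappa^{1/4}$. The assumption of isotropic noise therefore cannot be removed from the factor 5/4.

The obstruction is algebraic. The values of $T(s)=(sI+K)^{-1}K$ at different points commute, whereas a good tracker may need noncommuting projections in two frequency bands.

### II BACK TO THE EXAMPLES: SOME GUIDELINES.

**CASE 1: reversible motion and $\kappa=1$.** This covers the phase locked loop with reversible phase noise. It also covers the least squares algorithm, for a reversible motion and the prediction error. A multistep filter removes at most 20% of the tracking error. The monostep gain is found by minimizing (2.2). In dimension one, the optimal error is the only feature of the model needed to secure the factor 5/4.

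**CASE 2: lightly damped modes, or anisotropic noise.** The gain can be large, and theorem 4 gives its largest order. It can be large even for two parameters moving as a reversible first order process, as the appendix C shows for $\zeta=1$.

## CONCLUSION.

For reversible motions and isotropic noise, multistep algorithms gain at most the exact factor 5/4. For independent damped modes, their largest gain has the order (3.1) in each fixed dimension $n\ge2$.

We do not know whether the factor $n^{1/4}$ can be removed when $\kappa\zeta>1$, and theorem 3 is not claimed to be sharp for $\beta>0$. Non zero drifts are not covered. Neither are differentiable motions, such as integrated random walks or the second order jitter model (3.43) of Benveniste (1984).

## APPENDIX A: PROOF OF THE THEOREM 3.

Take $\Lambda$ diagonal, put $C=H(2\Lambda)^{1/2}$ and $m^2=1+\beta^2$, and define $f$ and $\mathcal N$ as in part 2.

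*Step 1: $J_{\rm mono}\le\frac54m\sqrt\kappa\,\mathcal N$.*

Let $K>0$ be symmetric. Let $u$ be a unit eigenvector with eigenvalue $k$, and put $h=H^Tu$. The lag term in the direction $u$ is
$$|h|^2-k\,h^T(kI+\Lambda+\Omega)^{-1}h .$$
By (2.4) and $\Omega^T(kI+\Lambda)^{-1}\Omega\le\beta^2\Lambda$, this is at most $h^Tm^2\Lambda(kI+m^2\Lambda)^{-1}h$. Summing over an orthonormal eigenbasis of $K$,
$$J(K)\le\tfrac\kappa2\operatorname{Tr}K+\tfrac12\sum_jc_j^T(\lambda_jI+K/m^2)^{-1}c_j .$$
Hence $J(mK/\sqrt\kappa)\le m\sqrt\kappa\,f(K)$, and step 4 of theorem 1 applies.

*Step 2: $\mathcal N\le J_{\rm multi}$.*

Since $\Delta\ge I$, lemma 2 gives $J_{\rm multi}\ge\operatorname{Tr}HPH^T$, where $P\ge0$ solves
$$(\Lambda+\Omega)P+P(\Lambda-\Omega)+PH^THP=2\Lambda .$$
Pass to an orthonormal basis in which $P=\operatorname{diag}(\pi_i)$, and put $\eta_i=(H^TH)_{ii}$. The diagonal entries of the equation are
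$$2\Lambda_{ii}(1-\pi_i)=\pi_i^2\eta_i ,$$
so that $0<\pi_i\le1$. Let $t_i=\pi_i/(2-\pi_i)$ and $\Theta=\operatorname{diag}(t_i)$.

The number $\mathcal N+\operatorname{Tr}\Lambda$ is the trace norm of the product of $(\Lambda+2H^TH)^{1/2}\Theta^{1/2}$ and $\Theta^{-1/2}\Lambda^{1/2}$. It is at most half the sum of their squared Frobenius norms. Therefore
$$\mathcal N\le\sum_i\Big(\eta_it_i+\Lambda_{ii}\frac{(1-t_i)^2}{2t_i}\Big)=\sum_i\eta_i\pi_i=\operatorname{Tr}HPH^T .\qquad∎$$

## APPENDIX B: THE UPPER BOUND OF THE THEOREM 4 FOR $\kappa\zeta\ge1$.

Write $W=J_{\rm multi}$, and put
$$\rho=(n\kappa\zeta)^{1/4}\ge1,\qquad a=\frac W{2\rho},\qquad \omega_0=\frac a\rho,\qquad b=\frac a{\rho^2}.$$

*Step 1: choice of a projection.*

The matrix $\Psi=\sum_jc_jc_j^*/(\omega_0^2+|z_j|^2)$ is real and nonnegative. By simultaneous diagonalization, there is a real basis $(u_i)$ with
$$\Delta=\sum u_iu_i^T,\qquad \Psi=\sum\psi_iu_iu_i^T,\qquad\psi_i\ge0 .$$
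Set $d=\sum\min(1,\psi_i)|u_i|^2$. For $|\omega|\le\omega_0$ we have $\Phi\ge\Psi/2$. At such frequencies the integrand of (1.2) is at least
$$\tfrac12\sum_i\big(\psi_i|u_i-Tu_i|^2+|Tu_i|^2\big)\ge d/4 ,$$
whatever $T$ may be. Hence
$$d\le4\pi W/\omega_0 . \tag{B.1}$$
Define the projection $\Pi$ by $\Pi u_i=u_i$ if $\psi_i<1$, and $\Pi u_i=0$ otherwise. We use the admissible gain
$$K=a(I-\Pi)+b\Pi .$$

*Step 2: the noise term.*

Each $u_i$ is an eigenvector of $K$, and $\sum|u_i|^2=\operatorname{Tr}\Delta\le n\kappa$. The noise term is thus at most
$$\frac a2\sum_{\psi_i\ge1}|u_i|^2+\frac{bn\kappa}2 . \tag{B.2}$$

*Step 3: the lag term.*

We have
$$E=\frac s{s+a}I+\chi(s)\Pi,\qquad \chi(s)=\frac{(a-b)s}{(s+a)(s+b)} .$$
On the axis, $|\chi|^2$ is bounded both by $\omega^2/(\omega^2+b^2)$ and by $a^2/(\omega^2+a^2)$. We claim that
$$\langle|\chi|^2|i\omega+z_j|^{-2}\rangle\le\frac a{\zeta(\omega_0^2+|z_j|^2)} .$$
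If $|z_j|\le\omega_0$, lemma 1 bounds the left side by $1/(2\zeta b)=a/(2\zeta\omega_0^2)$. Otherwise (1.4) bounds it by $\frac1{2\lambda_j}\operatorname{Re}\frac a{a+z_j}\le a/(2\zeta|z_j|^2)$. This proves the claim.

By $|x+y|^2\le2|x|^2+2|y|^2$ and lemma 1, the lag term is at most
$$\sum_j\frac{|c_j|^2}{\sqrt\zeta\lambda_j+\zeta a}+\frac{2a}\zeta\operatorname{Tr}\Pi\Psi\Pi^T\ \le\ \frac{2\rho}\zeta W+\frac{2a}\zeta\sum_{\psi_i<1}\psi_i|u_i|^2 . \tag{B.3}$$
Here we used $\sqrt\zeta\lambda_j+\zeta a\ge\frac\zeta{2\rho}(W+2\lambda_j)$ and lemma 3.

Adding (B.2) and (B.3), and using (B.1), we obtain
$$J(K)\le\frac{2ad}\zeta+\frac{2\rho W}\zeta+\frac{bn\kappa}2\le\Big(8\pi+2+\frac14\Big)\frac\rho\zeta W\le28\,(n\kappa)^{1/4}\zeta^{-3/4}\,W .\qquad∎$$

## APPENDIX C: THE LOWER BOUNDS OF THE THEOREM 4.

For $\operatorname{Re}z=\lambda>0$ and $w>0$, put
$$q_z=|i\omega+z|^{-2}+|i\omega+\bar z|^{-2},\qquad p_z=\lambda q_z,\qquad N_{z,w}(s)=\frac{s+z}{s+z+w}\cdot\frac{s+\bar z}{s+\bar z+w}.$$
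The spectrum $p_z$ has unit power. Both factors of the notch filter $N_{z,w}$ have modulus at most one on the axis. It follows that
$$|N_{z,w}|^2p_z\le\lambda q_{z+w},\qquad|1-N_{z,w}|^2\le2w^2q_{z+w},\qquad\langle q_{z+w}\rangle\le1/w . \tag{C.1}$$

*Step 1: dimension one.*

The ratio is always at least one, so we may assume $\zeta<1/9$. Take $\Delta=1$, $\nu=\sqrt{1-\zeta^2}$, $z=\zeta+i\nu$ and $\Phi=\nu p_z$. For every $k>0$,
$$J(k)=\frac k2+\nu-k\,\frac{\nu(k+\zeta)}{(k+\zeta)^2+\nu^2}\ge\nu .$$
Lemma 2, applied to $T=1-N_{z,w}$, gives
$$J_{\rm multi}\le\min_{w>0}(\nu\zeta/w+2w)=\sqrt{8\nu\zeta}.$$
Since $\nu\ge8/9$, the ratio is at least $\frac13\zeta^{-1/2}$.

*Step 2: the example for $n\ge2$.*

By (3.1), $g^2\zeta\le\kappa$ and $g^4\zeta^3\le\kappa$. Hence also $g^3\zeta^2\le\kappa$. Put
$$a=\frac{17}{\zeta g},\qquad b=\frac g\kappa,\qquad w=g\zeta b .$$
These inequalities give
$$w\le1,\qquad a-b\ge\frac{16}{\zeta g}\ge16w,\qquad\frac w{(a-b)^2}\le\frac1{256}. \tag{C.2}$$
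For $x\in\{a,b\}$ let $z_x=x(\zeta+i\sqrt{1-\zeta^2})$. With $h_a=e_1$ and $h_b=e_1+e_2$, take
$$\Delta=\operatorname{diag}(1,\kappa,\dots,\kappa),\qquad S=X_ah_a+X_bh_b ,$$
where $X_a,X_b$ are independent, with spectra $g\,p_{z_a}$ and $g\,p_{z_b}$. This motion belongs to $\mathcal C(\zeta)$, and lemma 2 applies to it.

*Step 3: $J_{\rm multi}\le42$.*

We use only the observation $y_1=X_a+X_b+\text{noise}$. Set $\theta_1=T_1y_1$, $\theta_2=T_2y_1$, and $\theta_i=0$ for $i>2$.

Choose $T_1=1-N_{z_a,1}N_{z_b,1}$. Since $|T_1|\le|1-N_{z_a,1}|+|1-N_{z_b,1}|$, (C.1) bounds the error of the first coordinate by
$$g\zeta a+g\zeta b+8\le26 .$$

For the second coordinate, put $N_x=N_{z_x,w}$ and $U_x=1-N_x$, and choose
$$T_2=\frac{N_aU_b}{1-U_aU_b},\qquad\text{so that}\qquad1-T_2=\frac{N_b}{1-U_aU_b}.$$
On the axis, $|U_x|\le2$, and (C.1) gives $|U_x|\le2w/\big||\omega|-x\big|$. At each frequency, one of the two distances $\big||\omega|-x\big|$ is at least $(a-b)/2$. So $|U_aU_b|\le1/2$ by (C.2). By the maximum principle this holds on the whole right half plane, and $T_2$ is stable.

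By (C.1), the error of the second coordinate is at most
$$4\Big(\frac{g\zeta b}w+g\zeta a\cdot2w^2\langle q_{z_a+w}\,q_{z_b+w}\rangle+2w\Big).$$
The three terms come from $X_b$, from $X_a$ and from the noise. By (1.5), $\langle q_{z_a+w}q_{z_b+w}\rangle\le4/(w(a-b)^2)$. By (C.2), the middle term is then at most $136/256$, and the whole expression is at most $16$. Lemma 2 concludes the step.

*Step 4: $J_{\rm mono}\ge g/900$.*

Suppose that an admissible constant gain has $J(K)\le\varepsilon^2g$, with $\varepsilon=1/30$. Let $x\in\{a,b\}$.

The function $|E(s)h_x|^2$ is bounded and subharmonic on the right half plane, and takes the same value at conjugate points. The bound on the lag term and (1.4) therefore give
$$|E(z_x)h_x|\le\varepsilon . \tag{C.3}$$

Let $P_0=I-e_1e_1^T$. The noise term is at least $\kappa\langle\|TP_0\|_F^2\rangle$. The Cauchy–Schwarz inequality, applied to the Laplace integral of the impulse response, gives
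$$\|T(x)P_0\|^2\le\frac{\varepsilon^2g}{2\kappa x}\le\frac{\varepsilon^2}2 . \tag{C.4}$$

Consider the projection $\Pi_x=h_xe_1^T$. Both $\Pi_x$ and $I-\Pi_x$ have norm at most $\sqrt2$, and $I-\Pi_x=P_0(I-\Pi_x)$. Thus
$$T(x)-\Pi_x=-E(x)h_xe_1^T+T(x)P_0(I-\Pi_x).$$
Because $K$ is constant, we also have
$$E(x)=\Big(E(x)+\frac x{z_x}T(x)\Big)E(z_x),\qquad |x/z_x|=1 .$$
Put $\delta_x=\|T(x)-\Pi_x\|$. Both $\|T(x)\|$ and $\|E(x)\|$ are at most $\sqrt2+\delta_x$. The two identities, with (C.3) and (C.4), give
$$\delta_x\le2(\sqrt2+\delta_x)\varepsilon+\varepsilon,$$
whence $\delta_x\le1/7$.

Now $T(a)$ and $T(b)$ are functions of $K$, so they commute. This forces
$$\|\Pi_a\Pi_b-\Pi_b\Pi_a\|\le\frac{4\sqrt2}7+\frac2{49}<1 .$$
But this commutator is $-e_2e_1^T$, which has norm one. The contradiction proves the step.

Steps 3 and 4 give $G_n(\kappa,\zeta)\ge g/37800\ge2\cdot10^{-5}g$. ∎
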